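# A Short Convergence Proof for Rohn's Step Size Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Rohn's convergence theorem for a step size rule based on quadratic interpolation: if $f\in C^1$ and the iterates satisfy $x_{i+1}-x_i\to0$, then $d_*^T\nabla f(x_*)=0$ at each accumulation point $(x_*,d_*)$ of the pairs formed by the iterates and the search directions. The mean value theorem turns the interpolation formula into an identity, and the theorem follows by passing to the limit in it. The same identity shows that the rule is finite.

**Key words.** Unconstrained optimization, line search, quadratic interpolation, convergence

## 1. Introduction

Let $f:R^n\to R$ be continuously differentiable. We consider descent methods for the problem

$$\text{minimize } f(x),\qquad x\in R^n,$$

which have the following form. Throughout, $g_i=\nabla f(x_i)$ and $\|\cdot\|$ is the Euclidean norm.

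**Main algorithm.**

*Step 0.* Start from any $x_0\in R^n$, with $i=0$.

*Step 1.* Stop if $g_i=0$.

*Step 2.* Choose any $d_i$ with $d_i^Tg_i<0$.

*Step 3.* Compute a step size $\alpha_i>0$.

*Step 4.* Put $x_{i+1}=x_i+\alpha_id_i$, increase $i$ by one and return to Step 1.

The rule of Armijo [1] carries out Step 3 by shrinking a trial step by a fixed factor until it is acceptable. In its usual convergence proof (see Bertsekas [2, Proposition 1.2.1]), the last rejected step tends to zero together with the accepted one, and the mean value theorem is applied to the rejected step. Trial steps can also be found by quadratic interpolation, normally with a safeguard which keeps the reduction factor away from zero (Nocedal and Wright [3, Section 3.5]). A closely related reduction factor is studied by Cavalcanti, Lessard and Wilson [4] for Lipschitz-smooth objectives.

Rohn [5] uses quadratic interpolation with no such safeguard and assumes only $f\in C^1$. The last rejected step may then stay long while the accepted one tends to zero, so the usual argument does not apply as it stands. His proof of the convergence theorem [5, Theorem 3.1], the only one known to us, proceeds by contradiction. It first shows that the rejected steps would have to tend to zero. From two inequalities for the values of $f$ and the intermediate value theorem it then finds a point of the ray at which $f$ returns to its initial value. From this point it obtains a zero of the directional derivative, and finally it takes a limit.

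We prove the same theorem, under the same assumptions, directly. The use of the mean value theorem at the last rejected step is borrowed from the classical argument. What we add is to keep the reduction factor in the resulting equation, where it multiplies a difference of two gradients. If the rejected step is short, the difference is small; if it is long, the factor is small. Hence we need not control the rejected step or compare any values of $f$.

In Section 2 we recall the rule and derive this identity. Section 3 contains the proof of the theorem, followed by a quantitative estimate and two examples.

## 2. The rule

Fix an iteration $i$. Given a trial step $\beta_j$, consider the polynomial of degree at most two which agrees with $\beta\mapsto f(x_i+\beta d_i)$ in value and slope at $0$ and in value at $\beta_j$. Its stationary point is the candidate for the next trial step. The rule of [5], with its two stopping tests written together, is the following.

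**Step Size Rule 2.1** (Rohn).

*Step 3.1.* Begin with $j=0$ and $\beta_0=1$.

*Step 3.2.* Evaluate $\gamma_j=f(x_i+\beta_jd_i)-f(x_i)-\beta_jd_i^Tg_i$ and, if $\gamma_j\ne0$,

$$\beta_{j+1}=-\frac{\beta_j^2\,d_i^Tg_i}{2\gamma_j}. \tag{1}$$

*Step 3.3.* If $\gamma_j=0$ or $\beta_j/\beta_{j+1}<2$, *accept* $\beta_j$: put $\alpha_i=\beta_j$ and go to Step 4.

*Step 3.4.* Otherwise *reject* $\beta_j$, increase $j$ by one and return to Step 3.2.

A rejection means that $\beta_j/\beta_{j+1}\ge2$. By induction, all the steps actually tried therefore satisfy $0<\beta_j\le2^{-j}$.

Let $\beta_j$ be rejected and put $\theta=2\beta_{j+1}/\beta_j\in(0,1]$. Then (1) reads

$$-d_i^Tg_i=\theta\,\gamma_j/\beta_j. \tag{2}$$

By the mean value theorem, $f(x_i+\beta_jd_i)-f(x_i)=\beta_jd_i^T\nabla f(x_i+\xi d_i)$ for some $\xi\in(0,\beta_j)$. Substituting this into $\gamma_j$, we obtain the identity on which the paper rests:

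$$-d_i^Tg_i=\theta\,d_i^T\big(\nabla f(x_i+\xi d_i)-g_i\big),\qquad \theta,\xi\in(0,1],\quad \theta\xi\le2\beta_{j+1}. \tag{3}$$

The next proposition, due to Rohn [5], shows that the algorithm is well defined. It is not used in the proof of the theorem.

**Proposition 2.1.** *Let $f\in C^1$. Then Rule 2.1 stops after finitely many trials, and a trial step $\beta_j$ is accepted if and only if $f(x_i+\beta_jd_i)<f(x_i)$.*

*Proof.* If every trial were rejected, (3) would hold for each $j$ with $\xi<2^{-j}$. Its right-hand side would tend to zero as $j\to\infty$, whereas $d_i^Tg_i\neq0$.

For the second assertion we follow [5]. The difference $f(x_i+\beta_jd_i)-f(x_i)$ equals $\beta_jd_i^Tg_i<0$ if $\gamma_j=0$. Otherwise, by (1), it equals $\big(1-\tfrac12\beta_j/\beta_{j+1}\big)\beta_jd_i^Tg_i$, which is negative exactly when $\beta_j/\beta_{j+1}<2$. ∎

## 3. Convergence properties

We now prove Rohn's theorem. Apart from (3), the proof needs only the continuity of $\nabla f$ and the compactness of $[0,1]$.

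**Theorem 3.1** (Rohn [5]). *Let $f\in C^1$, and suppose that the main algorithm with Rule 2.1 produces an infinite sequence for which*

$$x_{i+1}-x_i\to0. \tag{4}$$

*Then $d_*^T\nabla f(x_*)=0$ for every accumulation point $(x_*,d_*)$ of $\{(x_i,d_i)\}$.*

*Proof.* Let $(x_i,d_i)\to(x_*,d_*)$ along a subsequence $K$. If $\alpha_i=1$ for infinitely many $i\in K$, then $d_i=x_{i+1}-x_i$ for these $i$, so $d_*=0$ and we are done.

Otherwise, for all large $i\in K$, we can apply (3) to the last rejected trial, for which $\beta_{j+1}=\alpha_i$. This gives $\theta_i,\xi_i\in(0,1]$ with

$$-d_i^Tg_i=\theta_i\,d_i^T\big(\nabla f(x_i+\xi_id_i)-g_i\big),\qquad \|\theta_i\xi_id_i\|\le2\|x_{i+1}-x_i\|. \tag{5}$$

Thin out $K$ so that $\theta_i\to\theta_*$ and $\xi_i\to\xi_*$. In the limit, by (4),

$$-d_*^T\nabla f(x_*)=\theta_*\,d_*^T\big(\nabla f(x_*+\xi_*d_*)-\nabla f(x_*)\big),\qquad \theta_*\xi_*d_*=0.$$

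The second equation says that $\theta_*=0$ or $\xi_*d_*=0$. In either case the right-hand side of the first one vanishes. ∎

**Comment.** As noted in [5], the theorem generalizes the relation $d_i^Tg_{i+1}=0$ given by an exact line search. The equation in (5) shows why, for it can be written as

$$d_i^T\big[(1-\theta_i)\nabla f(x_i)+\theta_i\nabla f(x_i+\xi_id_i)\big]=0 .$$

Thus $d_i$ is exactly orthogonal to a convex combination of two gradients. The second gradient may be taken far from $x_i$, but its weight times its distance from $x_i$ is at most $2\|x_{i+1}-x_i\|$.

The results of [5, Propositions 3.1–3.3] on the steepest descent, Fletcher–Reeves, Polak–Ribière and Davidon–Fletcher–Powell methods depend on the rule only through Theorem 3.1, so their proofs carry over unchanged. For instance, if $d_i=-g_i$ and (4) holds, the theorem gives $\|\nabla f(x_*)\|^2=0$ at each accumulation point $x_*$ of $\{x_i\}$.

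If the mean value theorem is replaced by an integral, (2) also yields an estimate for a single iteration. Its case $\omega(s)=Ls$ is the familiar lower bound on the step size for a Lipschitz gradient (cf. [4]).

**Proposition 3.1.** *Let $f\in C^1$, and suppose that Rule 2.1 rejects the first trial at iteration $i$. Let $\omega:[0,\infty)\to[0,\infty)$ be a concave function with $\omega(0)=0$ such that $\|\nabla f(x_i+td_i)-g_i\|\le\omega(t\|d_i\|)$ for $0\le t\le1$. Then*

$$|d_i^Tg_i|\le\|d_i\|\;\omega\big(\|x_{i+1}-x_i\|\big). \tag{6}$$

*Proof.* Let $b$ be the last rejected trial and $\theta=2\alpha_i/b\in(0,1]$. We use in turn (2), Jensen's inequality, and the inequality $\theta\omega(s)\le\omega(\theta s)$, which follows from concavity:

$$|d_i^Tg_i|=\frac{\theta}{b}\int_0^b d_i^T\big(\nabla f(x_i+td_i)-g_i\big)\,dt\le\|d_i\|\,\theta\,\omega\big(\tfrac12b\|d_i\|\big)\le\|d_i\|\,\omega\big(\tfrac12\theta b\|d_i\|\big).$$

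Since $\tfrac12\theta b=\alpha_i$, this is (6). ∎

**Example 3.1.** The rejected steps can remain long, and equality can hold in (6). Take $f(x)=\tfrac12\|x\|^2$ on $R^2$ and $\|x_0\|=1$, and let $d_i$ be a unit vector with $d_i^Tx_i=-2^{-i-1}$. By (1), $\beta_1=\beta_2=2^{-i-1}$, so the trial $\beta_0=1$ is rejected and $\alpha_i=2^{-i-1}$. Then $\|x_{i+1}\|^2=\|x_i\|^2-4^{-i-1}$. Hence $\|x_i\|^2>2/3$ for all $i$, and such a $d_i$ always exists. Here (4) holds, every rejected step has length one, and (6) is an equality with $\omega(s)=s$.

**Example 3.2.** Assumption (4) cannot be omitted from Theorem 3.1. Take $f(x)=x^2$ on $R$ and

$$x_i=(-1)^i\Big(1+\frac1{i+1}\Big),\qquad d_i=x_{i+1}-x_i .$$

Then $d_ig_i<0$ and $f(x_i+d_i)<f(x_i)$. By Proposition 2.1 the first trial is always accepted, so the algorithm generates this sequence. At the accumulation point $(x_*,d_*)=(1,-2)$ we have $d_*f'(x_*)=-4$.

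## References

1. ARMIJO, L., *Minimization of Functions Having Lipschitz Continuous First Partial Derivatives*, Pacific Journal of Mathematics, Vol. 16, pp. 1–3, 1966.
2. BERTSEKAS, D. P., *Nonlinear Programming*, 2nd Edition, Athena Scientific, Belmont, Massachusetts, 1999.
3. NOCEDAL, J., and WRIGHT, S. J., *Numerical Optimization*, 2nd Edition, Springer, New York, New York, 2006.
4. CAVALCANTI, J. V., LESSARD, L., and WILSON, A. C., *Adaptive Backtracking Line Search*, International Conference on Learning Representations, 2025; arXiv:2408.13150.
5. ROHN, J., *A Step Size Rule for Unconstrained Optimization*, Manuscript, Faculty of Mathematics and Physics, Charles University, Prague. (Our citations refer to this manuscript. A paper with the same title appeared in Computing, Vol. 49, pp. 373–376, 1993.)
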